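# Learning DFA from a Partly Informed Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simple PAC model, examples come from the universal distribution $\mathbf m$, which knows nothing about the target. In the PACS model they come from $\mathbf m_r$, which knows a complete description $r$. We ask what happens in between. An $N$ state DFA over $k$ letters takes about $(k-1)N\lg N$ bits to describe. We prove that if the universal distribution is conditioned on a public hint whose length is a fraction $\theta$ of this, $0<\theta<1$, then $N^{2-\theta+o(1)}$ examples are necessary for exact identification and sufficient for a polynomial time learner. Both ends of this curve are reached without collusion. At one end, $O(N)$ bits suffice for the RPNI algorithm. At the other, we give a polynomial time algorithm whose characteristic samples have $O(N\lg N)$ strings, in place of the classical $O(N^2)$, and we show that this is optimal. The same algorithm follows the whole curve without seeing the hint, at the cost of a constant factor in the hint's length.

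**Keywords:** DFA inference, exact identification, universal distribution, characteristic samples, collusion

## 1. Introduction

DFA are hard to learn from arbitrary examples (Gold, 1978; Kearns & Valiant, 1994) and easy to learn from well chosen ones. Gold (1978) and Oncina and García (1992) gave polynomial time learners for which every $N$ state DFA has a *characteristic sample* of $O(N^2)$ strings. Goldman and Mathias (1996) showed that query algorithms also yield such samples, but the algorithms of Angluin (1987) and Kearns and Vazirani (1994) ask quadratically many questions. If $N$ is known and computation is unlimited, $O(N\lg N)$ examples suffice, by a general bound for finite classes (Doliwa et al., 2014). We know of no subquadratic bound for a polynomial time learner.

Li and Vitányi (1991) proposed drawing examples from the universal distribution $\mathbf m$. Denis et al. (1996) conditioned it on a description $r$ of the target, obtaining the PACS model. Parekh and Honavar (2001) studied DFA in both models. They proved that RPNI identifies DFA of logarithmic Kolmogorov complexity under $\mathbf m$, and all DFA under $\mathbf m_r$. They also observed that $r$ is itself a likely example under $\mathbf m_r$, so that a teacher who knows everything can simply give the answer away.

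This suggests a question that does not seem to have been asked: *how much must the source of simple examples know about the target, and how many examples does each further bit of knowledge save?* We condition the universal distribution on a *hint* of $b$ bits. With $H=(k-1)N\lg N$, the answer is as follows.

| Bits known to the teacher | Examples needed | Result |
|---|---|---|
| at most $(1-\epsilon)N\lg k$ | $2^{\Omega(N)}$ | Theorem 1 |
| $2kN$ | $N^{2+o(1)}$, attained by RPNI | Theorem 1, Lemma 4 |
| $\theta H$, for $0<\theta<1$ | $N^{2-\theta+o(1)}$ | Theorem 3 |
| all, with collusion excluded | $N^{1+o(1)}$ | Corollary 1, Theorem 5 |

Section 2 defines the model. Section 3 treats short hints and RPNI. Section 4 proves the $N^{2-\theta}$ law. Section 5 constructs characteristic samples of optimal size, and Section 6 uses them to remove collusion. Section 7 states what remains open.

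## 2. Preliminaries

The alphabet $\Sigma$ has a fixed size $k\ge2$, and constants in asymptotic notation may depend on $k$. The empty string is $\lambda$, and $\lg$ is the logarithm to base 2. The *standard order* sorts strings by length and then lexicographically.

### 2.1. Finite automata

Let $\mathcal C^{\le N}$ be the class of canonical (minimal and complete) DFA $A=(Q,\delta,\Sigma,q_0,F)$ with at most $N$ states. It has $2^{(1+o(1))H}$ members (Domaratzki et al., 2002). The *tail* of a state is the language accepted from it.

An *access set* is a prefix closed set $P$ containing exactly one string that leads to each state. The least strings leading to the states form one. The *rows* of $P$ are the members of $R=\{\lambda\}\cup P\Sigma$, so $P\subseteq R$ and $|R|\le kN+1$.

Let $\mathcal L$ consist of the tails of $A$ and the empty language. The *separator* of two different members of $\mathcal L$ is the least string on which they differ. Let $E$ consist of $\lambda$ and all separators. The following facts go back to Moore (1956).

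**Lemma 1.** *The set $E$ is suffix closed and has at most $N$ members. Any $j\ge1$ states are pairwise distinguished by some $j-1$ or fewer members of $E$. The set $E$, and any access set, can each be written with $kN$ bits.*

**Proof:** The family $\mathcal L$ is closed under left quotients. If $a\gamma$ is the separator of two languages, then $\gamma$ is the separator of their quotients by $a$. So $E$ is suffix closed, and $\lambda$ is a separator if any string is.

Go through $\Sigma^*$ in standard order, refining a partition of $\mathcal L$ by membership of each string. The separators are exactly the strings that cause a proper refinement, so there are at most $|\mathcal L|-1\le N$ of them. The same argument applies to any $j$ tails. Finally, a prefix closed or suffix closed set is a tree, which is described by $k$ bits per node. □

Separators can be found in polynomial time by a search on pairs of states. Every string of $RE$ has length at most $2N-1$.

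### 2.2. Characteristic samples

*Definition 1* (after Gold (1978) and de la Higuera (1997)). A finite set $C$ of strings, labeled by $A$, is a *characteristic sample* of $A$ for a learner if the learner returns a DFA equivalent to $A$ on every finite correctly labeled sample $S=S^+\cup S^-$ that contains $C$.

Tolerating arbitrary additions to $C$ is Goldman and Mathias' (1996) criterion for freedom from collusion. We use the term in that sense.

We need one published result (Oncina & García, 1992). Let $P$ be the set of least access strings, and call a row *live* if it is a prefix of an accepted string. A sample is characteristic for RPNI if it has these two properties.

1. Every live row has an extension in $S^+$, and is itself in $S^+$ if it is accepted.
2. For live $\alpha\in P$ and $\beta\in R$ leading to different states, some $\alpha\gamma$ and $\beta\gamma$ occur with opposite labels.

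### 2.3. The universal distribution conditional on a hint

Let $K(\alpha\mid y)$ be conditional prefix complexity, and let $\mathbf m_y(\alpha)=2^{-K(\alpha\mid y)+O(1)}$. How $\mathbf m_y$ is normalized will not matter.

*Definition 2.* A *$(b,M)$-scheme* for $\mathcal C^{\le N}$ consists of a learner and an assignment of a binary *hint* $y$ of length at most $b$ to each $A\in\mathcal C^{\le N}$. The learner receives $N$, $y$, and $M$ independent examples drawn from $\mathbf m_y$ and labeled by $A$. It must return a DFA equivalent to $A$ with probability at least $2/3$. We write $M(N,b)$ for the least $M$ for which a scheme exists.

The empty hint gives the distribution of the simple PAC model, and $y=r$ gives that of the PACS model. Showing $y$ to the learner permits every form of collusion and makes lower bounds stronger.¹ Among our learners, only that of Section 4 looks at $y$. In all sampling results, examples longer than $3N$ may be discarded unread.

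The next lemma is the sampling argument of Li and Vitányi (1991) and Denis et al. (1996).

**Lemma 2.** *Suppose a fixed algorithm computes a finite nonempty set $X$ from $y$. Then $O(|X|\ln(|X|/\eta))$ draws from $\mathbf m_y$ include all of $X$ with probability at least $1-\eta$, for $0<\eta\le1/3$.*

**Proof:** Given $y$, a member of $X$ is specified by an index of the known length $\lceil\lg|X|\rceil$. It therefore has probability at least $c/|X|$ for a constant $c>0$. The probability that $M$ draws miss some member is at most $|X|e^{-cM/|X|}$. □

**Lemma 3.** *Let $\mathcal F$ be a family of languages of DFA in $\mathcal C^{\le N}$, each containing at most $t$ strings. If a $(b,M)$-scheme exists, then $|\mathcal F|\le 2^{b+2}\binom{M+t}{t}$.*

**Proof:** Fix a hint $y$, and let $\mathcal F_y$ be the members with that hint. The unlabeled examples have the same distribution for all of them. Once these examples and the learner's coins are fixed, at most $\sum_{j\le t}\binom Mj\le\binom{M+t}t$ labelings are possible. At most that many members of $\mathcal F_y$ are then identified. Taking expectations gives $\frac23|\mathcal F_y|\le\binom{M+t}t$. There are fewer than $2^{b+1}$ hints. □

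## 3. The RPNI algorithm with short hints

We first show that the PACS theorem of Parekh and Honavar needs only a vanishing fraction of the target's description.

**Theorem 1.** *With suitable hints of $2kN$ bits, RPNI identifies every $A\in\mathcal C^{\le N}$ from $O(N^2\lg N)$ examples with probability at least $2/3$. On the other hand, $M(N,b)\ge k^{N-2}2^{-b-2}-1$.*

**Proof:** Let the hint describe $E$ and the set $P$ of least access strings. The set $RE$ has both properties of Section 2.2. The first holds because $E$ contains $\lambda$ and separates each nonempty tail from the empty language. The second holds because $E$ separates any two tails. Since $|RE|=O(N^2)$, Lemma 2 applies.

For the lower bound, apply Lemma 3 with $t=1$ to the languages consisting of one string of length $N-2$. □

RPNI cannot make much use of further knowledge. The reason is that it merges states until no merge is possible (see Dupont et al., 1994).

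**Theorem 2.** *For $N\ge6$, some $A\in\mathcal C^{\le N}$ is not identified by RPNI from any sample with at most $N^2/144$ examples. The same holds for every learner that returns a smallest consistent DFA.*

**Proof:** Choose $h$ with $3\cdot2^h\le N<6\cdot2^h$. Let $L$ be the set of palindromes $\bar ww$ of length $2h$ over two fixed letters, where $\bar w$ is the reversal of $w$. Its canonical DFA has $3\cdot2^h-1$ states.

Suppose the learner returns a DFA $B$ for $L$, and delete its useless states. For $|w|=h$, the state $q_w$ reached by $\bar w$ has tail $\{w\}$ and is reached by no other string. If $w$ and $w'$ begin with different letters, merging $q_w$ with $q_{w'}$ gives a deterministic automaton $B'$. It accepts exactly $L\cup\{\bar ww',\bar w'w\}$.

We claim that $B'$ accepts a negative example. This is immediate if $B$ is a smallest consistent DFA. For RPNI, the two states are blocks of prefix tree states, with least members $j<i$. In round $i$ the algorithm tried to merge $i$ with $j$. It rejected the merge, since otherwise $i$ would not be least in its block. The rejected partition was the finest deterministic coarsening of the current partition that joins $i$ and $j$. The partition of $B'$ is also such a coarsening, so $B'$ accepts the negative example that caused the rejection.

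Thus $\bar ww'$ or $\bar w'w$ is in $S^-$. There are $4^{h-1}>N^2/144$ pairs $\{w,w'\}$, and different pairs require different strings. □

## 4. Learning DFA from a fraction of the description

Fix a letter $a$. For $I\ge1$ let
$$U_I=\{a^ic:0\le i<I,\ c\in\Sigma\setminus\{a\}\}\cup\{a^I\}.$$
This set is prefix free. Its $(k-1)I+1$ members correspond to the transitions that leave a chain of $I$ states.

**Lemma 4.** *Fix $0\le\theta<1$. If $b\le\theta H+O(N)$, then $M(N,b)=\Omega(N^{2-\theta}/\lg N)$.*

**Proof:** Put $\ell=\lfloor N/\lg N\rfloor$, $I=N-\ell-1$ and $t=|U_I|$. Each function $g:U_I\to\{0,\dots,\ell-1\}$ gives a different language $\{ua^{g(u)}:u\in U_I\}$ of $t$ strings. It is accepted with $I$ chain states, $\ell$ states for the tails $\{a^j\}$, and a dead state. By Lemma 3,
$$\ell^t\le 2^{b+2}\big(e(1+M/t)\big)^t .$$
Since $t=(k-1)N(1-O(1/\lg N))$, we have $(b+2)/t\le\theta\lg N+O(1)$. Hence $1+M/t=\Omega(N^{1-\theta}/\lg N)$. □

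For this family a matching scheme is easy. The hint gives the leading $\theta\lg N$ bits of each $g(u)$, and the examples try the remaining values.

A general DFA presents two obstacles. The teacher must know which suffixes distinguish the remaining candidates, and this can itself cost on the order of $N\lg N$ bits. Also, $kN$ rows must be identified, while the budget pays for only $(k-1)N$. We overcome both by giving distinguishing suffixes for only a few *landmark* states. Other states are named by their routes to landmarks, so that the name of a state reveals the name of one successor.

Let $N\ge4$, let $1\le G\le N$ be an integer, and put $d=\lceil\sqrt{\lg N}\rceil$. Let $Z$ consist of $G$ states of largest in-degree, or of all states if there are fewer. In-degrees count transitions, so they sum to at most $kN$. In the rest of this section, reachability and distance refer to the transition graph with $Z$ deleted.

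**Lemma 5.** *There is a set $D\subseteq Q\setminus Z$ of $O(N\lg d/d)$ landmarks such that*

1. *every state outside $D\cup Z$ has in-degree at most $d$;*
2. *every state outside $Z$ that can reach at least $d$ states (itself included) can reach $D$ in fewer than $d$ steps.*

**Proof:** We use the usual alteration argument for dominating sets (Alon & Spencer, 2016). A state that can reach $d$ states can reach $d$ states in fewer than $d$ steps each. Select each state outside $Z$ independently with probability $(\ln d)/d$. A given state then violates property 2 with probability at most $1/d$. Add all violators. The expected size is at most $N(1+\ln d)/d$. Finally add the states outside $Z$ of in-degree above $d$, of which there are at most $kN/d$. □

Sort $D$ by decreasing in-degree and cut it into groups $D_1,D_2,\dots$ of $G$ states, the last possibly smaller. For $p\in D_j$, each of the $jG$ states of $Z\cup D_1\cup\dots\cup D_{j-1}$ has in-degree at least that of $p$. Therefore
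$$j\le N/G\qquad\text{and}\qquad j\cdot\operatorname{indeg}(p)\le kN/G. \tag{1}$$
By Lemma 1, choose $E_j\subseteq E$ with fewer than $|D_j|$ members that distinguishes the states of $D_j$. Choose $E_0$ in the same way for $Z$.

Call a state outside $Z$ *near* if it can reach $D$ in fewer than $d$ steps, and *remote* otherwise. A remote state can reach fewer than $d$ states, all at distance below $d$, so it can reach no landmark. Its successors are therefore remote or in $Z$.

Each state $q$ now receives a *tag* and a set of *tests*.

- **$q\in Z$.** The tag is a fixed symbol. The tests are $E_0$.
- **$q$ is remote.** The tag is the transition diagram of the states reachable from $q$, with $q$ and the accepting states marked. Transitions into $Z$ appear as *exits* whose targets are not given. For each exit take the least string $w$ that starts at $q$, stays in the diagram, and ends by using that exit. The tests are the union of the sets $wE_0$.
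- **$q$ is near.** For every near state outside $D$, fix one *preferred* transition that decreases its distance to $D$. Following these gives a path $q=p_0,p_1,\dots,p_s\in D_j$ with letters $a_1,\dots,a_s$ and $s<d$. Number the transitions entering each state from 1, and let $i_h$ be the number of the transition by which the path enters $p_h$. The tag is $((a_1,i_1),\dots,(a_s,i_s),j)$. The tests are $a_1\cdots a_sE_j$.

There are at most $kdG$ tests, and they are determined by the tag and the sets $E_j$.

**Lemma 6.**

1. *Two states that have the same tag and agree on its tests are equal.*
2. *The tag of a near state takes $\lg(N/G)+O(d\lg d)$ bits. Any other tag takes $O(d\lg d)$ bits.*
3. *The tag of a near state outside $D$ determines its preferred letter and the tag of the corresponding successor.*

**Proof:** Part 1 is clear for $Z$. For remote states, agreement on the tests shows that corresponding exits lead to the same state of $Z$. The two states then have the same tail, and $A$ is minimal. For near states, $a_1\cdots a_s$ takes both into $D_j$, and agreement on the tests shows that it takes them to the same landmark. The numbers $i_s,\dots,i_1$ then retrace a unique path backward.

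For part 2, a diagram with fewer than $d$ states takes $O(d\lg d)$ bits. In the tag of a near state, $i_1,\dots,i_{s-1}\le d$ by Lemma 5. By (1), the pair $(i_s,j)$ has product at most $kN/G$, where we take $i_s=1$ if $s=0$. There are $O((N/G)\lg N)$ such pairs, and $\lg\lg N\le2\lg d$.

For part 3, the letter is $a_1$, and the successor's tag is obtained by deleting $(a_1,i_1)$. □

**Lemma 7.** *Every $A\in\mathcal C^{\le N}$ has a hint $y$ of length*
$$(k-1)N\lg(N/G)+O(Nd\lg d)$$
*from which one can compute a set $X$ of $O(NGd)$ strings of length at most $3N$. From $y$ and the labels of $X$ one can compute $A$. Both computations take polynomial time.*

**Proof:** The hint begins with $N$, $G$, an access set $P$, the set $E$, and $E_0$ as a subset of $E$. This takes $O(N)$ bits. It then lists $E_1,E_2,\dots$ by pointers into $E$, which takes $O(|D|\lg N)=O(Nd\lg d)$ bits.

The tag of a row means the tag of the state it reaches. The hint lists the tags of all rows in standard order, but omits the row $uc$ whenever $c$ is the preferred letter at the state of $u$. The decoder already has the tag of $u$ at that point, so Lemma 6(3) lets it detect and repair the omission.

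A state outside $D\cup Z$ contributes at most $k-1$ tags of near states. Indeed, either it is near and one tag is omitted, or it is remote and has no near successor. So at most $(k-1)N+|D|+G+1$ tags of near states are written. As $G\lg(N/G)\le N$, Lemma 6(2) gives the stated length.

Let $X$ consist of $P$ and all strings $\alpha\tau$, where $\alpha$ is a row and $\tau$ is a test for its tag. By Lemma 6(1), two rows reach the same state exactly when they have the same tag and the same labels on its tests. Hence algorithm $\mathcal A_1$ in figure 1 returns $A$. □

```
Algorithm A1

Input: a hint y and a sample S that labels X
Output: a DFA

begin
    decode P and the tag of every row from y
    for each row α
        sig(α) = (tag of α, labels of ατ for the tests τ of that tag)
    for each u in P and c in Σ
        δ(u,c) = the member v of P with sig(v) = sig(uc)
    return (P, δ, Σ, λ, P ∩ S+)
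end
```

*Figure 1.* Identification from a hint.

**Theorem 3.** *For every fixed $0<\theta<1$,*
$$\Omega\big(N^{2-\theta}/\lg N\big)\ \le\ M(N,\theta H)\ \le\ N^{2-\theta}\,2^{O(\sqrt{\lg N}\,\lg\lg N)} .$$
*The upper bound is attained by a polynomial time learner.*

**Proof:** The lower bound is Lemma 4. For the upper bound take $G=\lceil N^{1-\theta}2^{cd\lg d}\rceil$ with $c$ a sufficiently large constant. For large $N$ we have $G\le N$, and the hint of Lemma 7 has at most $\theta H$ bits. By Lemma 2, $O(NGd\lg N)$ examples include $X$ with probability at least $2/3$. □

## 5. Characteristic samples of optimal size

As $\theta$ tends to 1, the exponent in Theorem 3 tends to 1. We now attain that limit without showing the learner any hint.

Algorithm $\mathcal A_2$ in figure 2 keeps its rows in a classification tree, as in Kearns and Vazirani (1994). Each leaf holds exactly one member of the current set $P$, its *representative*. When the algorithm needs a label that is absent from the sample, it guesses, so the teacher has only to correct the wrong guesses.

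This use of mistakes as a teaching set comes from self-directed learning (Goldman & Sloan, 1994; Doliwa et al., 2014). Always choosing the least witness follows Goldman and Mathias (1996). The count of mistakes is a form of Hopcroft's (1971) smaller half argument.

A *conflict* is a pair $(\gamma,\alpha)$ such that $\alpha$ is a row and, for the representative $\beta$ of its leaf, $\alpha\gamma$ and $\beta\gamma$ occur in $S$ with opposite labels. Conflicts are ordered by $\gamma$ and then by $\alpha$.

To *route* a row $\alpha$ at a node with suffix $\gamma$, send it to the child named by the label of $\alpha\gamma$ in $S$. If $\alpha\gamma$ is absent, send it to the child that has received more rows so far, with ties going to the negative child.

```
Algorithm A2

Input: a sample S
Output: a DFA consistent with S

begin
    P = {λ}
    create one leaf holding the rows λ and c, for c in Σ
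    while there is a conflict
        let (γ, α) be the least conflict
        make the leaf of α a node with suffix γ and two new leaves
        route its rows there, oldest first
        add α to P
        for each c in Σ
            create the row αc and route it from the root to a leaf
    end while
    δ(u,c) = the representative of the leaf of uc, for u in P and c in Σ
    B = (P, δ, Σ, λ, P ∩ S+)
    if B is consistent with S then return B
    else return the prefix tree acceptor of S+
end
```

*Figure 2.* Identification by splitting and guessing.

The two rows of a conflict go to different leaves, so every leaf keeps exactly one representative. Each iteration adds to $P$ a new prefix of a sample string. Hence $\mathcal A_2$ runs in polynomial time on every finite sample.

The *ideal run* for $A$ is the run in which every string of $\Sigma^*$ is labeled. In it, members of $P$ reach different states, because they lie in different leaves. The run therefore stops after fewer than $N$ iterations. Every row then has the same tail as its representative, so $P$ is an access set and $B$ is equivalent to $A$. The suffix of each chosen conflict is a separator, and so lies in $E$.

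Let $v$ be an internal node of the final tree, with suffix $\gamma_v$. Let $n_v$ be the number of rows that pass through it. Call a child that receives at most half of them the *minority* child, and let $m_v$ be the number it receives. The other child is the *majority* child. Let $W_v$ consist of the minority rows and the $m_v+1$ oldest majority rows, or all of the latter if there are fewer. Define $C(A)$ to consist of

1. the strings of $P$;
2. the two strings that witness each chosen conflict;
3. the strings $\alpha\gamma_v$, for every internal node $v$ and every $\alpha\in W_v$.

**Lemma 8.** *$C(A)$ is a characteristic sample of $A$ for $\mathcal A_2$.*

**Proof:** Let $S\supseteq C(A)$ be correctly labeled. We show by induction that the run on $S$ coincides with the ideal run.

Every conflict of $S$ is a conflict of the ideal run, and the least conflict of the ideal run is witnessed in $S$. So both runs choose the same conflict, or both stop.

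When a row $\alpha$ is routed at $v$ and $\alpha\gamma_v$ is in $S$, the two runs agree. Otherwise $\alpha\notin W_v$, so $\alpha$ is a majority row with at least $m_v+1$ older majority rows. Rows arrive at $v$ in order of age. The majority child is therefore strictly ahead, and the guess is right.

Finally, $S$ labels $P$, so the accepting states agree. □

**Theorem 4.** *Every $A\in\mathcal C^{\le N}$ has a characteristic sample for $\mathcal A_2$ with at most $(kN+1)\lg N+4N$ strings, each of length at most $2N-1$. The sample can be computed from $A$ in polynomial time.*

**Proof:** We have $C(A)\subseteq RE$, and the ideal run can be simulated using the separators of $A$. Also $|C(A)|\le4N+\sum_v2m_v$.

The binary entropy of $p\le1/2$ is at least $2p$. Hence
$$2m_v\le n_v\lg n_v-m_v\lg m_v-(n_v-m_v)\lg(n_v-m_v).$$
Summed over $v$, the right side telescopes to $|R|$ times the entropy of the distribution of rows over leaves. There are at most $N$ leaves, so the sum is at most $(kN+1)\lg N$. □

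**Corollary 1.** *Under $\mathbf m_r$, algorithm $\mathcal A_2$ identifies the target from $O(N\lg N\,\ln(N/\eta))$ examples with probability at least $1-\eta$, even if an adversary adds correctly labeled examples.*

**Proof:** Apply Lemma 2 to $C(A)$. □

The sample of Theorem 4 has $O(N\lg N)$ strings and total length $O(N^2\lg N)$. Both bounds are optimal. The proof combines the edge counting argument of Kirkpatrick et al. (2019) with a shattered set of the size found by Ishigami and Tani (1997).

**Theorem 5.** *Suppose each $A\in\mathcal C^{\le N}$ is assigned a characteristic sample for some fixed learner, which may know $N$ and need not be efficient. Then some sample has at least $(\frac12-o(1))H$ strings, and some sample has total length at least $(\frac14-o(1))NH$.*

**Proof:** Put $\ell=\lfloor\lg(N/\lg N)\rfloor$, $V=\{\lambda,a,\dots,a^{\ell-1}\}$ and $I=N-2^\ell$. Let $Y=U_IV$. Every subset of $Y$ is accepted with $N$ states: the chain, and one state for each subset of $V$. The set $Y$ has $(1-o(1))H$ strings, of average length at least $I/2$.

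Let two subsets of $Y$ differ only in $x$. One of their samples must contain $x$. Otherwise the union of the samples is correctly labeled for both, and the learner would have to return both. Thus each $x\in Y$ occurs in the samples of at least half of the subsets. Averaging over the subsets gives both claims. □

## 6. Collusion and partial knowledge

Algorithm $\mathcal A_1$ trusts its hint, so one may suspect that Theorem 3 is an effect of collusion. We show that collusion accounts for at most a constant factor in the length of the hint.

**Lemma 9.** *Let $G$ be an integer with $\lg N\le G\le N$. Every $A\in\mathcal C^{\le N}$ has a hint of $O(N\lg(2N/G))$ bits from which one can compute a set of $O(NG)$ strings containing $C(A)$.*

**Proof:** The hint begins with $N$, $G$, $E$, and the access set $P$ of the ideal run. Each string of $C(A)$ comes from an *entry* $(\alpha,\gamma)\in R\times E$. The budget allows $O(\lg(2N/G))$ bits per row. It also allows us to specify a set of $O(N)$ elements from a universe of size $O(N^2/G)$.

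Call an internal node *low* if $n_v<2G$, *wide* if $m_v\ge G$, and *thin* otherwise.

*Low nodes.* The maximal subtrees rooted at low nodes hold disjoint sets of rows, and each has fewer internal nodes than rows. Pack them greedily into $O(N/G)$ bins of fewer than $4G$ rows each. Record the bin, if any, of each row. Also record the at most $N$ pairs (bin, $\gamma$) for which $\gamma$ is the suffix of a node in that bin. Include every entry whose row and suffix share a bin. This covers the low nodes with fewer than $4G$ entries per row.

*Thin nodes.* The minority subtree of a thin node holds fewer than $G$ rows, so it contains no thin node. These subtrees are therefore disjoint, and the sum of $2m_v+1$ over thin nodes is $O(N)$. Together with items 1 and 2 of $C(A)$, this makes $O(N)$ entries. Cut $E$ into at most $\lceil N/G\rceil$ chunks of at most $G$ suffixes. Record the pairs (row, chunk) that contain one of these entries, and include all $O(NG)$ entries of those pairs.

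*Wide nodes.* The nodes through which at least $G$ rows pass form a tree with at most $|R|/G$ leaves, and the wide nodes are its branching points. So there are $O(N/G)$ wide nodes, and we can spend $O(\lg N)$ bits on each.

For each wide node, record its suffix, its minority side, its nearest wide ancestor, and the side of that ancestor on which it lies. For each row, record the last wide node that it passes and the side that it takes. This determines the minority and majority rows of every wide node.

Let $\tau_v$ be the youngest majority row in $W_v$. Record the order of the wide nodes by the age of $\tau_v$. For each row, record the number of wide nodes $v$ for which $\tau_v$ is older than it. A majority row belongs to $W_v$ exactly when $\tau_v$ is not older than it, so the sets $W_v$ are now determined. Include their entries. By the proof of Theorem 4 there are $O(N\lg N)=O(NG)$ of them. □

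**Theorem 6.** *There is a constant $c$, depending only on $k$, with the following property. For every fixed $0<\theta<1$ and all large $N$, hints of $c\theta H$ bits let $\mathcal A_2$ identify every $A\in\mathcal C^{\le N}$ from $O(N^{2-\theta}\lg N)$ examples with probability at least $2/3$. The learner is not given the hint, and an adversary may add correctly labeled examples.*

**Proof:** Take $G=\lceil N^{1-\theta}\rceil$ in Lemma 9, and apply Lemmas 2 and 8. □

By Lemma 4, no learner can manage with this many examples from fewer than $(\theta-o(1))H$ bits.

## 7. Discussion

The teacher's knowledge acts in two stages. The first $\Theta(N)$ bits reduce the number of examples from exponential to nearly quadratic, which is as far as RPNI or a search for the smallest consistent DFA can go. After that, on the scale of Theorem 3, every further $(k-1)N$ bits halve the number of examples. Without collusion the process ends at characteristic samples of $\Theta(N\lg N)$ strings.

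The uncomputability of $\mathbf m_y$ plays no part. Our lower bounds hold for any distribution that depends on the target only through the hint. Our upper bounds hold for the uniform distribution on a set computed from the hint in polynomial time.

Three constants remain undetermined. Theorem 1 places the hint length at which polynomial samples become possible between about $N\lg k$ and $2kN$. Theorems 4 and 5 differ by a factor of about $2k/(k-1)$. Finally, we do not know whether a collusion free learner can achieve $c=1+o(1)$ in Theorem 6. The best value of $c$ would measure exactly what collusion is worth to a partly informed teacher.

## Notes

1. For a suitable reference machine the learner can find $y$ for itself. Let the program $0$ print $y$, written in two letters of $\Sigma$, and let $11p$ run $p$ on a universal machine. The result is universal, and $y$ has at least twice the weight of all other strings together. It is then the most frequent of $O(\lg(1/\eta))$ examples with probability at least $1-\eta$. The theorems as stated hold for every reference machine.
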